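\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Bare}{\mathcal{B}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\Risk}{\mathfrak{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Statistical Price of Curvature for Compositional Regression\\ in Every Ambient Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that an $s$-smooth regression function, $s\ge1$, depends on an input in $\R^d$ only through its nearest point on an unknown $k$-dimensional manifold of curvature at most $\kappa$. At $\kappa=0$ this is the multi-index model. We ask how much harder the problem becomes when $\kappa>0$, and we determine the minimax risk over arbitrary designs in a tube, jointly in $n$, $d$ and $\kappa$, up to a factor $(\log n)^4$. For $s\le k/2$, neither curvature nor ambient dimension has a cost beyond logarithms. For $s>k/2$ and curvature of constant order, the intrinsic rate $n^{-2s/(2s+k)}$ is multiplied by $\min(d,\sqrt n)^{(2s-k)/(2s+k)}$. The ratio of the curved rate to the flat rate never exceeds $n^{1/8}$, whatever the values of $d$, $k$ and $s$, and this exponent is attained. The manifold needs no regularity beyond a bound on its reach. We also find the sharp rate for smooth charts, which replaces the curvature-driven bound of Hammond. The upper bounds come from a multiscale code for the target on a finite sample. The lower bounds turn Hammond's approximation floor into an obstruction for every estimator.
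\end{abstract}

\section{Introduction}

Data that lie near a manifold $M\subset\R^d$ suggest targets of the form $f=f_0\circ\pi$, where $\pi$ is the nearest-point projection onto $M$. Hammond \cite{hammond} writes such a target locally as $g(Ax+\Delta h(x))$, with a linear map $A$ of rank $k=\dim M$ and a correction $\Delta h$ whose size is proportional to the curvature. His risk bound has a parametric term, an intrinsic term, and an ambient term that vanishes with the curvature. On a circle, he also shows that predictors with too small a correction have an error floor of order $\kappa r\tau$, where $r$ is the length of the chart and $\tau$ is the tube radius.

Both statements concern one class of predictors. They leave open whether the cost comes from that class or from the problem itself:

\begin{quote}
\emph{How much does curvature add to the risk of the best estimator, and how does that amount depend on the ambient dimension?}
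\end{quote}

We take the tube radius as the unit of length and let $d$ vary freely with $n$. Put
\[
 p=\frac{k}{2s+k},\qquad \bar d=\min(d,\sqrt n),
\]
so that the intrinsic rate is $n^{p-1}$. Up to logarithms, we find that the minimax risk is
\begin{equation}\label{eq:headline}
 n^{p-1}+\frac{\bar d}{n}\quad\text{for flat manifolds},
 \qquad
 \bar d^{\,(1-2p)_+}\,n^{p-1}\quad\text{for curvature of constant order},
\end{equation}
and we determine the whole transition between the two. A flat manifold has one unknown orientation. A curved manifold has a new one in every patch, at every scale. A patch of width $r$ receives $nr^k$ samples, and its orientation poses a linear regression problem in about $d$ variables. The size of the signal is Hammond's floor $\kappa r$, capped by the smoothness of the target. The cost of curvature is the cost of this problem at the worst scale.

\paragraph{Why this matters.}
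An intrinsic exponent says little if the constant in front of it grows with $d$. Formula \eqref{eq:headline} says how much growth is unavoidable. It also locates the regime in which curvature matters. The two rates agree for bounded $d$, and they agree again for $d\ge\sqrt n$. They differ only in between, and only for $s>k/2$.

\paragraph{Contributions.}
\begin{itemize}
\item We bound the empirical covering numbers of curved targets, with constants free of $d$ and $\kappa$, for every smoothness $s\ge1$ and under a reach bound alone (Theorem \ref{thm:cover}).
\item We prove upper and lower bounds on the minimax risk that match, up to logarithms, for all $n$, $d$ and $\kappa$ (Theorems \ref{thm:upper} and \ref{thm:lower}).
\item We deduce a phase transition at $s=k/2$ and the sharp universal bound $n^{1/8}$ on the price of curvature (Corollaries \ref{cor:bare} and \ref{cor:price}).
\item For smooth charts we identify the term that must replace the ambient term of \cite{hammond} (Corollary \ref{cor:smooth}).
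\end{itemize}

\paragraph{Relation to prior work.}
Intrinsic exponents for $f_0\circ\pi$, with constants polynomial in $d$, are known for $s\le1$ \cite{ck,shen}. For $s=2$ they are known under further conditions on the design and the link \cite{mim}. Our subject is the sharp dependence on $d$ and $\kappa$. We know of no earlier matching bounds in these parameters for this model. Section \ref{sec:related} gives the comparison and the sources of our tools.

\section{Curved targets and minimax risk}

Fix an integer $k\ge1$ and reals $s\ge1$ and $R\ge k+1$. Let $d>k$ and $n\ge2$. Constants $c,C$, and those implied by $\asymp$, depend only on $k,s,R$ and on the parameter $J$ or $t$ below. \emph{They never depend on $n$, $d$ or $\kappa$.} Balls $B(x,r)$ are closed. With $q=\lceil s\rceil-1$, the condition $\norm f_{C^s}\le1$ means
\[
 \norm{D^jf}\le1\quad(0\le j\le q),\qquad
 \norm{D^qf(x)-D^qf(x')}\le|x-x'|^{s-q},
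\]
in operator norms.

\begin{assumption}[Sampling]\label{ass:sampling}
The pairs $(X_i,Y_i)$, $i\le n$, are i.i.d., with $|Y_i|\le1$ and $\E[Y_i\mid X_i]=f(X_i)$. The law $P$ of $X_i$ is any distribution on
\[
 \Omega_M=\{x:\ |x|\le R,\ \dist(x,M)\le1\}.
\]
\end{assumption}

A model is a set of pairs $(M,f)$. We study two. The first asks only for bounded curvature and places the smoothness on the target.

\begin{definition}[Bare curvature model]\label{def:bare}
Fix $J\ge(4R+5)^k$. For $0\le\kappa\le1/10$, the model $\Bare_\kappa$ consists of the following pairs. The set $M\subset\R^d$ is closed, and is a $k$-dimensional $C^2$ submanifold without boundary, of reach at least $1/\kappa$. Every $1$-separated subset of $M\cap B(0,R+1)$ has at most $J$ points. On the tube $\{\dist(\cdot,M)<2\}$, the target satisfies $f=f\circ\pi$ and $\norm f_{C^s}\le1$.
\end{definition}

The number $J$ plays the role of a chart count. At $\kappa=0$ the manifold is an affine subspace, so $\Bare_0$ is the multi-index model. The second model is a single chart in the sense of \cite{hammond}, with $s_g=s$ and $s_h=t$.

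\begin{definition}[Smooth chart model]\label{def:smooth}
Fix an integer $t\ge1$, and let $\kappa_0(k,R)\in(0,1/10]$ be the constant chosen in Appendix \ref{app:smooth}. For $0\le\kappa\le\kappa_0$, the model $\Sm_\kappa$ consists of the pairs
\[
 M=\{y+A^\top u+\psi(u):u\in\R^k\},\qquad f(x)=g\bigl(A(\pi(x)-y)\bigr).
\]
Here $|y|\le R$, the matrix $A\in\R^{k\times d}$ has orthonormal rows, and $\norm g_{C^s}\le1$. The map $\psi:\R^k\to\ker A$ is $C^{t+1}$, with $\psi(0)=0$, $D\psi(0)=0$ and $\norm{D^j\psi}\le\kappa$ for $2\le j\le t+1$.
\end{definition}

For either model, the minimax risk is
\[
 \Risk_n=\inf_{\hat f}\ \sup\ \E\norm{\hat f-f}_{L^2(P)}^2,
\]
where the supremum runs over the model and over all laws allowed by Assumption \ref{ass:sampling}. The two models enter our bounds through one function of the scale $r\in(0,1]$, the \emph{tilt}
\[
 a(r)=\min(\kappa r,\,r^s)\quad\text{for }\Bare_\kappa,
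 \qquad
 a(r)=\kappa r^t\quad\text{for }\Sm_\kappa .
\]
Define
\begin{equation}\label{eq:rate}
 \Psi(a,\nu)=\min\Bigl\{a^2,\ \frac a{\sqrt\nu},\ \frac d\nu\Bigr\},
 \qquad
 \rho_\kappa=n^{p-1}+\Psi(1,n)+\sup_{0<r\le1}\Psi\bigl(a(r),nr^k\bigr).
\end{equation}
The function $\Psi$ is the familiar rate for linear regression over a Euclidean ball of radius $a\le1$ from $\nu$ samples; compare \cite{shamir}. Note that $\Psi(1,n)=\bar d/n$.

\section{Entropy uniformly in the ambient dimension}

To obtain bounds that stay finite as $d\to\infty$, we cover the targets on a finite sample rather than on the whole tube. Put
\[
 H(\delta)=\delta^{-k/s}+\min(d,\delta^{-2})
 +\sup_{0<r\le1:\ a(r)>\delta}r^{-k}\min\bigl(d,\,a(r)^2/\delta^2\bigr),
\]
with $\sup\emptyset=0$.

\begin{theorem}[Covering on a sample]\label{thm:cover}
Consider either model. Let $N\ge2$ and $1/N\le\delta\le1$, and let $\X\subset B(0,R)$ have at most $N$ points. There is a list $\G(\X)$ of functions $\X\to[-1,1]$ such that
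\[
 \log|\G(\X)|\le CH(\delta)\log^2N,
 \qquad
 \min_{G\in\G(\X)}\ \max_{x\in\X}|G(x)-f(x)|\le C\delta\log^2N
\]
for every pair $(M,f)$ in the model with $\X\subset\Omega_M$.
\end{theorem}

\begin{proof}[Proof outline; details in Appendices \ref{app:bare} and \ref{app:smooth}]
In the bare model, consider the part of the tube that lies over a patch of width $r$. Up to an error $r^s$, the target there is determined by its values on boundedly many normal fibers. Since the fibers are flat, the resulting approximant is a rational function of boundedly many linear features.

The difference between the approximants at consecutive scales is of order $r^s$. Being rational, it is also $O(r^s)$-Lipschitz in the normal directions. Its features therefore need only be known to accuracy $\delta/a(r)$. On a sample, this costs about $\min(d,a(r)^2/\delta^2)\log N$ bits per patch. The same code lets the decoder find the patch that contains each sample point.

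In the smooth model we expand the correction in a multiscale basis and recover the chart coordinate from a fixed-point equation.
\end{proof}

\section{From entropy to minimax rates}

\begin{theorem}[Upper bound]\label{thm:upper}
In either model, $\Risk_n\le C(\log n)^4\rho_\kappa$.
\end{theorem}

\begin{proof}
We may assume $\rho_\kappa<1$. Put $\delta=\sqrt{\rho_\kappa}\ge n^{-1/2}$. Then $\delta^{-k/s}\le n\delta^2$. If $a>\delta$ and $\Psi(a,\nu)\le\delta^2$, then $\min(d,a^2/\delta^2)\le\nu\delta^2$. Applying this with $(a,\nu)=(1,n)$ and with $(a(r),nr^k)$ gives $H(\delta)\le3n\delta^2$.

For a query point $X_{n+1}$, let $\G=\G(\{X_1,\dots,X_{n+1}\})$, with $N=n+1$. For $0\le i\le n$, let $\bar G_i$ be the average of the members of $\G$ with weights proportional to
\[
 \exp\Bigl(-\tfrac18\sum_{j\le i}(G(X_j)-Y_j)^2\Bigr).
\]
We predict $\hat f(X_{n+1})=\frac1{n+1}\sum_{i=0}^n\bar G_i(X_{n+1})$. For the analysis, let $(X_{n+1},Y_{n+1})$ be a fresh observation. The square loss on $[-1,1]$ is $\frac18$-exp-concave, so the regret bound \cite[Thm.~3.2]{cbl} gives, for every data sequence,
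\[
 \sum_{i=0}^n(\bar G_i(X_{i+1})-Y_{i+1})^2
 \le\min_{G\in\G}\sum_{j=1}^{n+1}(G(X_j)-Y_j)^2+8\log|\G| .
\]
Compare with the member of $\G$ closest to $f$, which depends only on the inputs. Subtract $\sum_j(f(X_j)-Y_j)^2$ and take expectations to obtain
\[
 \sum_{i=0}^n\E\,(\bar G_i-f)^2(X_{i+1})
 \le C(n+1)\delta^2\log^4n+CH(\delta)\log^2n .
\]
Exchanging $X_{i+1}$ with $X_{n+1}$ changes neither $\G$ nor the first $i$ observations. Hence we may replace $X_{i+1}$ by $X_{n+1}$ in each summand. Jensen's inequality finishes the proof.
\end{proof}

\section{A floor for every estimator}

\begin{theorem}[Lower bound]\label{thm:lower}
In either model, $\Risk_n\ge c\rho_\kappa$. The bound holds even if $P$ is known and is uniform on a cylinder $[0,1]^k\times\frac12\ball^m\times\{0\}$, where $\ball^m$ is the unit ball of $\R^m$, for a suitable $m\le d-k$.
\end{theorem}

\begin{proof}[Proof outline; details in Appendix \ref{app:lower}]
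Divide $[0,1]^k$ into cells of side $r$. Over each cell, tilt the flat manifold by an angle $\alpha\le c\,a(r)$ toward its own unknown unit vector $\omega_j\in\R^m$. The first chart coordinate of $\pi(u,v)$ then changes by about $\alpha\ip{\omega_j}v$. This produces $r^{-k}$ independent linear regression problems. We apply Assouad's lemma and optimize over $m$.
\end{proof}

\section{The price of curvature}

By Theorems \ref{thm:upper} and \ref{thm:lower}, it remains to evaluate $\rho_\kappa$. In both models the flat rate is $\rho_0=n^{p-1}+\bar d/n$.

\begin{corollary}[Rates under a bare curvature bound]\label{cor:bare}
In the model $\Bare_\kappa$ the following hold.
\begin{enumerate}
\item[(i)] If $s\le k/2$, then $\rho_\kappa\asymp n^{p-1}$ for all $d$ and $\kappa$.
\item[(ii)] If $s>k/2$, then $\rho_\kappa\asymp\rho_0+\min\{\bar d^{\,1-2p}n^{p-1},\,b\}$, where
\[
 b=\begin{cases}
 \kappa^{(2s-k)/(2s-2)}\,n^{-1/2},&k\ge2,\\[2pt]
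 \min\{\kappa n^{-1/2},\ \kappa^{2/3}d^{1/3}n^{-2/3}\},&k=1.
 \end{cases}
\]
\item[(iii)] At $\kappa=1/10$, $\rho_\kappa\asymp\bar d^{\,(1-2p)_+}n^{p-1}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Write $\nu=nr^k$. At $r_*=n^{-1/(2s+k)}$, the three quantities $r^{2s}$, $r^s/\sqrt\nu$ and $1/\nu$ all equal $n^{p-1}$.

For (i), use $\Psi\le r^{2s}$ when $r\le r_*$. When $r\ge r_*$, use $\Psi\le r^s/\sqrt\nu$, which is nonincreasing in $r$. Also $\bar d/n\le n^{-1/2}\le n^{p-1}$.

For (ii), if $a^2<a/\sqrt\nu$, then $a/\sqrt\nu\le\min(r^s/\sqrt\nu,1/\nu)\le n^{p-1}$. We may therefore drop the entry $a^2$ from $\Psi$ and maximize
\[
 \min\bigl\{r^{s-k/2}n^{-1/2},\ \ \kappa r^{1-k/2}n^{-1/2},\ \ dr^{-k}/n\bigr\}
\]
over $r\le1$. The first entry increases and the third decreases. The second increases for $k=1$ and is nonincreasing for $k\ge2$. The supremum is thus the smallest of the suprema obtained from pairs with opposite monotonicity. The first and third entries give $\bar d^{\,1-2p}n^{p-1}$, and the other pair gives $b$.

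For (iii), $a(r)\asymp r^s$, so the second entry may be dropped as well. Finally, $\bar d/n\le\bar d^{\,1-2p}n^{p-1}$ because $\bar d\le\sqrt n$.
\end{proof}

\begin{corollary}[Curvature costs at most $n^{1/8}$]\label{cor:price}
For all $k$, $s$, $d$ and $\kappa$,
\[
 \Risk_n(\Bare_\kappa)\le C\,n^{1/8}(\log n)^4\,\Risk_n(\Bare_0).
\]
For $s=3k/2$, $d=k+\lceil n^{1/4}\rceil$ and $\kappa=1/10$, the ratio of the two risks is at least $c\,n^{1/8}(\log n)^{-4}$.
\end{corollary}

\begin{proof}
By Corollary \ref{cor:bare}(i) we may assume $p<1/2$. We have $n\rho_0=n^p+\bar d\ge(n^p)^{2p}\,\bar d^{\,1-2p}$. Hence $\rho_\kappa/\rho_0\le Cn^{p(1-2p)}$, and $p(1-2p)\le1/8$. In the stated case, $p=1/4$, $\rho_0\asymp n^{-3/4}$ and $\rho_\kappa\asymp n^{-5/8}$.
\end{proof}

\begin{corollary}[Rates for a smooth chart]\label{cor:smooth}
In the model $\Sm_\kappa$ with $t\ge k/2$,
\[
 \rho_\kappa\asymp n^{-\frac{2s}{2s+k}}+\frac{\bar d}n
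 +\frac{\bar d}n\Bigl(\frac{\kappa^2n}{\bar d^{\,2}}\Bigr)^{\frac k{2t+k}} .
\]
\end{corollary}

\begin{proof}
The entry $a(r)/\sqrt{nr^k}$ is nondecreasing in $r$. If $\kappa\sqrt n\le d$, it is at most $\kappa/\sqrt n\le\bar d/n$, and so is the last term of the claim. Otherwise $\bar d=d$, and this entry meets the decreasing entry $d/(nr^k)$ at $r^{2t+k}=d^2/(\kappa^2n)$. There $a(r)\sqrt{nr^k}=d\ge1$, so the entry $a^2$ is not smaller. The common value is the last term of the claim.
\end{proof}

\begin{remark}[The ambient term]
At a fixed chart scale, the ambient term in \cite{hammond} is $n^{-1}(\kappa^2n)^{d/(2t+d)}$, times a constant that depends on $d$, and it requires $t>d/2$. Corollary \ref{cor:smooth} confirms that some term vanishing with the curvature is unavoidable. Its exponent, however, involves $k$ in place of $d$. The ambient dimension enters as a polynomial factor, which stops growing at $d=\sqrt n$.
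\end{remark}

\section{Related work}\label{sec:related}

\paragraph{Regression through a projection.}
Cloninger and Klock \cite{ck} approximate $f_0\circ\pi$ by deep networks at the intrinsic rate for $s\le1$. Shen et al.\ \cite{shen} obtain a squared error of order $d^2n^{-2s/(2s+k)}$, up to logarithms, for transformers, again with $s\le1$. Wu and Maggioni treat curves in \cite{nsvm} and general manifolds in \cite{mim}. The latter paper gives a polynomial-time estimator for $s=2$ and responses with at least $k$ components, with constants polynomial in $d$. It also identifies the minimax exponent in $n$ over a broader class. Kokot et al.\ \cite{kokot} study adaptive kernels for the same structure. Our bounds allow a scalar response, any $s\ge1$ and any design, but our estimator is not efficient.

\paragraph{Index and varying-coefficient models.}
For the flat single-index model, see \cite{gl} for minimax rates and \cite{muv} for the dependence of uniform entropy on $d$. Our lower bound embeds a varying-coefficient problem in the geometry. Sparse versions of that problem are analyzed in \cite{kp}.

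\paragraph{Tools.}
Dimension-free bounds for manifolds of positive reach appear in \cite{fmn}, for the unsupervised problem of fitting the manifold. Lemma \ref{lem:affine} is the perceptron covering argument of Zhang \cite{zhang}. The norming-set step in Lemma \ref{lem:local} is standard in scattered-data approximation \cite{jsw}, and our descent through nets resembles a cover tree \cite{bkl}. The estimator combines progressive mixtures \cite{yb} with the exchangeability argument of \cite{hlw}.

\section{Conclusion}

Curvature makes the orientation of a multi-index model a local parameter. Its minimax cost is that of linear regression within one patch, maximized over the width of the patch. Under a bare curvature bound, and up to logarithms, this cost is absent for $s\le k/2$ and never exceeds the flat risk by more than a factor $n^{1/8}$.

\section*{Limitations}

The bounds differ by a factor $(\log n)^4$. The estimator uses the model parameters and a list of exponential size. We keep the tube radius comparable to the size of the domain, and we do not treat thin tubes or $s<1$. The designs in the lower bound reveal nothing about the tilts. If the inputs were known to be centered on $M$, they would carry geometric information, and faster rates might be possible. Corollary \ref{cor:price} compares targets of equal smoothness, and does not apply to smooth charts with $t<s$.

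\appendix

\section{Details for Theorem \ref{thm:cover}: the bare model}\label{app:bare}

We describe a code and a decoder. The list $\G(\X)$ consists of the outputs, clipped to $[-1,1]$, of all codewords of the stated length. Malformed codewords give $0$. We order $\X$ lexicographically, so that the list depends only on the set $\X$. The decoder uses finitely many arithmetic operations and comparisons, and hence depends measurably on the points.

\begin{lemma}[Affine functions on a sample]\label{lem:affine}
Let $0\le b\le C$ and $\eta\ge1/(CN)$. An affine function $\ip\theta x+\theta_0$ with $|\theta|\le b$ and $|\theta_0|\le C$ can be specified to accuracy $\eta$ on $\X$ using
\[
 C\bigl(1+\min(d,b^2/\eta^2)\bigr)\log N\quad\text{bits.}
\]
\end{lemma}

\begin{proof}
Round $\theta_0$ to accuracy $\eta/2$. A net of radius $\eta/(2R)$ specifies $\theta$ with $Cd\log N$ bits. Alternatively, start from $\theta'=0$. While some $x\in\X$ has $|\ip{\theta-\theta'}x|>\eta/2$, add $\pm\eta x/(2R^2)$ to $\theta'$, with the sign of that inner product. Each step lowers $|\theta-\theta'|^2$ by at least $\eta^2/(4R^2)$. There are therefore at most $4R^2b^2/\eta^2$ steps, and each is one of at most $2N$ choices.
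\end{proof}

We apply the lemma coordinatewise to affine maps with at most $C$ outputs.

\paragraph{Step 0: geometry.}
Let $\Pi_y$ be the orthogonal projection onto $T_yM$, let $\Pi_y^\perp=I-\Pi_y$, and let $N_yM$ be the normal space. We use three known consequences of $\operatorname{reach}(M)\ge1/\kappa$, valid for all $y,z\in M$.
\begin{enumerate}
\item[(G1)] $|\Pi_y^\perp(z-y)|\le\frac\kappa2|z-y|^2$. Conversely, this inequality implies the reach bound \cite[Thm.~4.18]{federer}.
\item[(G2)] $\norm{\Pi_y-\Pi_z}\le\kappa|y-z|$. This follows from $\sin\frac12\angle(T_yM,T_zM)\le\frac\kappa2|y-z|$ \cite{blw}.
\item[(G3)] We have $\pi(y+v)=y$ for $v\in N_yM$ with $|v|<1/\kappa$. For $b<1/\kappa$, the map $\pi$ is $(1-\kappa b)^{-1}$-Lipschitz on $\{\dist(\cdot,M)\le b\}$ \cite[Thm.~4.8]{federer}.
\end{enumerate}
Let $A_y\in\R^{k\times d}$ have orthonormal rows spanning $T_yM$. Define coordinates and cylinders by
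\[
 u_y(x)=A_y(x-y),\qquad v_y(x)=\Pi_y^\perp(x-y),\qquad
 Z_y(r,b)=\{x:|u_y(x)|\le r,\ |v_y(x)|\le b\}.
\]
Let $\dist(x,M)\le1$ and $z=\pi(x)$. Then $x-z$ is normal at $z$ and has length at most $1$. By (G1), $2|\ip{x-z}{z-y}|\le\kappa|z-y|^2$, so
\begin{equation}\label{eq:coarse}
 0.9\,|z-y|^2\le|x-y|^2-|x-z|^2\le1.1\,|z-y|^2 .
\end{equation}
Write $u_y(x)=A_y(z-y)+A_y(x-z)$. Applying (G1) to the first term and (G2) to the second gives
\begin{equation}\label{eq:fine}
 0.85\,|z-y|\le|u_y(x)|\le1.1\,|z-y|\qquad\text{if }|z-y|\le1 .
\end{equation}

\paragraph{Step 1: a rational local model.}

\begin{lemma}[Local model]\label{lem:local}
For $y\in M$ and $0<r\le1/20$, there is a function $F$ on $Z=Z_y(r,3/2)$ with the following properties.
\begin{enumerate}
\item[(i)] $|F-f|\le Cr^s$ on $Z$.
\item[(ii)] $F=Q_1/Q_2$, where $Q_1,Q_2$ are polynomials of degree at most $C$ in at most $C$ affine functions of $x$, and $1\le Q_2\le C$ on $Z$.
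\item[(iii)] $|F(x)-F(x')|\le C|u_y(x)-u_y(x')|+C\kappa r\,|v_y(x)-v_y(x')|$ on $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write functions in the coordinates $(u,v)=(u_y,v_y)$.

\emph{The fibers.} For $b\in\R^k$ with $|b|\le r$, let $z_b=\pi(y+A_y^\top b)$. Then $z_0=y$, and $|z_b-z_{b'}|\le1.01|b-b'|$ by (G3). Hence $\norm{\Pi_{z_b}-\Pi_y}\le0.01$, and the normal space at $z_b$ is a graph:
\[
 N_{z_b}M=\{A_y^\top\Theta_bv+v:\ v\in N_yM\},\qquad\Theta_0=0 .
\]
Let $w,w'$ be the normal vectors at $z_b,z_{b'}$ that correspond to the same $v$. Then $|w|,|w'|\le1.01|v|$ and $w-w'\in T_yM$. Moreover $\Pi_{z_b}(w-w')=(\Pi_{z_{b'}}-\Pi_{z_b})w'$. By (G2),
\[
 0.99\,|w-w'|\le1.01\,\kappa|b-b'|\,|w'|,
 \qquad\text{so}\qquad
 \norm{\Theta_b-\Theta_{b'}}\le2\kappa|b-b'| .
\]
For $|v|\le3/2$, the point with coordinates $(b+\Theta_bv,v)$ differs from $z_b$ by a normal vector of length less than $2$. Therefore
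\begin{equation}\label{eq:fiber}
 f(b+\Theta_bv,\,v)=f(b,0).
\end{equation}

\emph{A norming set in each slice.} On the unit ball $\ball$ of $\R^k$, put $\Phi_v(\beta)=\beta+r^{-1}\Theta_{r\beta}v$. The map $\Phi_v-\mathrm{id}$ vanishes at $0$ and is $0.3$-Lipschitz. By the contraction principle, $\frac12\ball\subset\Phi_v(\ball)\subset\frac32\ball$.

Choose $C_0$ so that $\sup_{\frac32\ball}|\nabla Q|\le C_0\sup_{\frac12\ball}|Q|$ for all polynomials $Q$ of degree at most $q$. Fix a $1/(3C_0)$-net $\beta_1,\dots,\beta_K$ of $\ball$, and put $\lambda_i(v)=\Phi_v(\beta_i)$. Every point of $\frac12\ball$ is within $1/(2C_0)$ of some $\lambda_i(v)$. Hence $\sup_{\frac12\ball}|Q|\le2\max_i|Q(\lambda_i(v))|$. If $\mathbf m(\xi)$ is the vector of monomials of degree at most $q$, the matrix
\[
 \Sigma(v)=\sum_i\mathbf m(\lambda_i(v))\,\mathbf m(\lambda_i(v))^\top
\]
therefore has eigenvalues in $[1/C,C]$.

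\emph{The model.} Define
\[
 F(u,v)=\mathbf m(u/r)^\top\,\Sigma(v)^{-1}\sum_i\mathbf m(\lambda_i(v))\,f(r\beta_i,0).
\]
By \eqref{eq:fiber}, $F(\cdot,v)$ is the least-squares polynomial fit to $f(\cdot,v)$ at the points $r\lambda_i(v)$. The fit reproduces polynomials of degree at most $q$ and has sup-norm operator norm at most $C$. The disc $\{|u|\le3r/2\}\times\{v\}$ lies in the tube of radius $2$, so Taylor's theorem gives (i).

Each $\lambda_i$ is affine in $v$. Cramer's rule gives (ii), with $Q_2$ a constant multiple of $\det\Sigma$.

For (iii), subtract the constant $f(y)$, which the fit reproduces. The values $f(r\beta_i,0)-f(y)$ are at most $r$ in modulus, and each $\lambda_i$ is $2\kappa$-Lipschitz. Differentiating the formula gives $|\nabla_uF|\le C$ and $|\nabla_vF|\le C\kappa r$ on the convex set $Z$.
\end{proof}

\paragraph{Step 2: a graph of patches.}
Put $\Lambda=1+\log_2N$, $r_\ell=2^{-\ell}/100$ and $a_\ell=a(r_\ell)$. Let $L\ge0$ be the largest integer with $r_L^s\ge20\Lambda\delta$. If there is none, the zero function already has the required accuracy. Otherwise $L+1\le\Lambda$ and $r_L^s\le C\Lambda\delta$.

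For $0\le\ell\le L$, let $V_\ell$ be a maximal $r_\ell$-separated subset of $M\cap B(0,R+1)$. Regard the sets $V_\ell$ as disjoint. Draw an edge from $y\in V_{\ell-1}$ to $y'\in V_\ell$ when $|y-y'|\le5r_\ell$. Add a root, with an edge to every point of $V_0$.

For $z,z'\in M\cap B(y,1)$, (G1) and (G2) give $|\Pi_y^\perp(z-z')|\le0.2|z-z'|$. Thus $A_y$ is bi-Lipschitz on this set. Since $J$ such sets cover $M\cap B(0,R+1)$, volume comparison in $\R^k$ shows that $|V_\ell|\le Cr_\ell^{-k}$ and that every vertex has at most $C$ outgoing edges. So at most $Cr_\ell^{-k}$ edges enter level $\ell$.

For $y\in V_\ell$, let $F_y$ be the model of Lemma \ref{lem:local} with $r=5r_\ell$. At the root put $F=0$.

\paragraph{Step 3: the increments.}
Let $e=(y,y')$ enter level $\ell$, and put $Z_e=Z_{y'}(3r_\ell,5/4)$. For $\ell\ge1$ and $x\in Z_e$, (G2) gives
\[
 |u_y(x)|\le5r_\ell+3r_\ell+\tfrac54\cdot5\kappa r_\ell\le5r_{\ell-1},
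 \qquad
 |v_y(x)|\le8r_\ell+\tfrac54\le\tfrac32 .
\]
So both models are defined on $Z_e$, and $|F_{y'}-F_y|\le Cr_\ell^s$ there. This bound also holds for root edges, because $r_0$ is a constant.

By Lemma \ref{lem:local}(ii), the difference depends on $v_{y'}$ only through $m\le C$ linear forms. Let $W_e\in\R^{m\times d}$ have orthonormal rows in $N_{y'}M$ that span these forms, and put $w_e(x)=W_e(x-y')$. Then
\begin{equation}\label{eq:increment}
 F_{y'}(x)-F_y(x)=r_\ell^s\,\Gamma_e\bigl(u_{y'}(x)/r_\ell,\ w_e(x)\bigr),\qquad x\in Z_e .
\end{equation}
The argument of $\Gamma_e$ ranges over the whole of the fixed set
\[
 \mathcal D_m=\{(\xi,w)\in\R^k\times\R^m:\ |\xi|\le3,\ |w|\le5/4\}.
\]
On this set $\Gamma_e$ is a ratio of polynomials of degree at most $C$. Its denominator lies in $[1,C]$, and $|\Gamma_e|\le C$, so its numerator is also bounded by $C$. By equivalence of norms on polynomials, all the coefficients are at most $C$. Consequently $\Gamma_e$ is $C$-Lipschitz, and the family of all such ratios has a sup-norm $\delta$-net of logarithmic size $C\log(2/\delta)$.

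There is a second bound in the variable $w$. Move $x$ within $Z_e$ by a vector $W_e^\top\omega$. This leaves $u_{y'}$ fixed and changes $u_y$ by at most $5\kappa r_\ell|\omega|$. By Lemma \ref{lem:local}(iii), each of the two models changes by at most $C\kappa r_\ell|\omega|$. Taking the better of the two bounds,
\begin{equation}\label{eq:lip}
 r_\ell^s\,\bigl|\Gamma_e(u/r_\ell,w)-\Gamma_e(u'/r_\ell,w')\bigr|
 \le Cr_\ell^{s-1}|u-u'|+Ca_\ell|w-w'| .
\end{equation}

\paragraph{Step 4: the code.}
Along an edge $e=(y,y')$ the coordinates transform by
\[
 u_{y'}(x)=O_e\,u_y(x)+b_e(x),\qquad
 O_e=A_{y'}A_y^\top,\qquad
 b_e(x)=A_{y'}\Pi_y^\perp(x-y)+A_{y'}(y-y').
\]
Here $\norm{O_e}\le1$, and the linear part of $b_e$ has norm at most $5\kappa r_\ell$. For root edges, omit the first term and put $b_e=u_{y'}$. Let $\eta_\ell=\delta r_\ell^{1-s}$. Since $s\ge1$, this sequence is nondecreasing and at least $\delta$.

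For each edge entering level $\ell$ we record:
\begin{itemize}
\item the labels of its endpoints, and the integer $m$;
\item a matrix $\hat O_e$ with $\norm{\hat O_e}\le1$ and $\norm{\hat O_e-O_e}\le\delta$;
\item a function $\hat\Gamma_e$ within $\delta$ of $\Gamma_e$ on $\mathcal D_m$;
\item a map $\hat b_e$ within $\eta_\ell$ of $b_e$ on $\X$;
\item a map $\hat w_e$ within $\delta/a_\ell$ of $w_e$ on $\X$ (take $\hat w_e=0$ if $a_\ell=0$).
\end{itemize}
For each $y\in V_0$ we also record $x\mapsto|y|^2-2\ip xy$, to accuracy $r_0^2$ on $\X$.

The first three items take $C\log N$ bits. For $\ell\ge1$ we have $\kappa r_\ell/\eta_\ell=\kappa r_\ell^s/\delta\le a_\ell/\delta$. By Lemma \ref{lem:affine}, level $\ell$ therefore costs at most
\[
 Cr_\ell^{-k}\bigl(1+\min(d,a_\ell^2/\delta^2)\bigr)\log N\le CH(\delta)\log N,
\]
where we used $r_\ell^{-k}\le\delta^{-k/s}$. Level $0$ costs at most $C\min(d,\delta^{-2})\log N$. The total length is at most $CH(\delta)\log^2N$.

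\paragraph{Step 5: decoding.}
Fix $x\in\X$ and put $z=\pi(x)\in M\cap B(0,R+1)$. The decoder constructs a path $y_0,\dots,y_L$ and estimates $\hat u_\ell$ that satisfy
\begin{equation}\label{eq:invariant}
 |z-y_\ell|\le2r_\ell,\qquad|\hat u_\ell-u_{y_\ell}(x)|\le2(\ell+1)\eta_\ell .
\end{equation}
By the choice of $L$, we have $2(\ell+1)\eta_\ell\le2\Lambda\delta r_\ell^{1-s}\le r_\ell/10$.

The decoder first chooses $y_0\in V_0$ to minimize the recorded value of $|y|^2-2\ip xy$. Some point of $V_0$ is within $r_0$ of $z$. Hence \eqref{eq:coarse} gives $0.9|z-y_0|^2\le3.1r_0^2$. Taking $\hat u_0=\hat b_e(x)$ for the root edge to $y_0$, we obtain \eqref{eq:invariant} at level $0$.

Given level $\ell-1$, the decoder computes $\hat O_e\hat u_{\ell-1}+\hat b_e(x)$ for every edge $e=(y_{\ell-1},y')$. This estimates $u_{y'}(x)$ with error at most
\[
 2\ell\,\eta_{\ell-1}+\delta\,|u_{y_{\ell-1}}(x)|+\eta_\ell\le2(\ell+1)\eta_\ell .
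\]
It follows the edge whose estimate has the smallest norm, and calls that estimate $\hat u_\ell$. All the candidates $y'$ lie within $9r_\ell$ of $z$, so \eqref{eq:fine} applies to them. One candidate lies within $r_\ell$ of $z$, because a point of $V_\ell$ that close to $z$ is within $5r_\ell$ of $y_{\ell-1}$. Therefore $0.85|z-y_\ell|\le1.1r_\ell+0.2r_\ell$, which proves \eqref{eq:invariant}.

Let $e_\ell$ be the edge of the path that enters level $\ell$. By \eqref{eq:fine} and \eqref{eq:invariant}, $x\in Z_{e_\ell}$ and $|\hat u_\ell|\le3r_\ell$. Project $\hat w_{e_\ell}(x)$ onto the ball of radius $5/4$, which does not increase its error. The decoder outputs
\[
 G(x)=\sum_{\ell=0}^Lr_\ell^s\,\hat\Gamma_{e_\ell}\bigl(\hat u_\ell/r_\ell,\ \hat w_{e_\ell}(x)\bigr).
\]
By \eqref{eq:lip}, each term is within $C\Lambda\delta$ of the increment \eqref{eq:increment}. The increments sum to $F_{y_L}(x)$, which is within $Cr_L^s\le C\Lambda\delta$ of $f(x)$. Hence $|G(x)-f(x)|\le C\Lambda^2\delta$.\hfill$\square$

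\section{Details for Theorem \ref{thm:cover}: the smooth model}\label{app:smooth}

A graph with $\norm{D^2\psi}\le\kappa$ satisfies (G1) by Taylor's theorem, so its reach is at least $1/\kappa$. For $x\in\Omega_M$, the coordinate $U=A(\pi(x)-y)$ lies in the cube $I=[-2R-1,2R+1]^k$. Since $x-\pi(x)$ is normal to $M$,
\begin{equation}\label{eq:fixed}
 U=A(x-y)+T(U,x),\qquad T(u,x)=D\psi(u)^\top\bigl(x-y-\psi(u)\bigr).
\end{equation}
We have $\norm{D_uT}\le\kappa|x-y-\psi(u)|+\norm{D\psi(u)}^2$. Choose $\kappa_0(k,R)$ so that this is at most $1/2$ on $I\times B(0,R)$.

Each coordinate of $T$ has the form $\ip{\theta(u)}{(x,1)}$, where $\theta:I\to\R^{d+1}$ has derivatives of orders $0,\dots,t$ bounded by $C\kappa$. Divide $I$ into $2^{k\ell}$ equal cubes. Let $\theta_\ell$ be the piecewise Taylor polynomial of $\theta$ of degree $t-1$ at their centers, and let $\theta_{-1}=0$. Then $|\theta-\theta_\ell|\le C\kappa2^{-\ell t}$. On each cube of level $\ell$, the difference $\theta_\ell-\theta_{\ell-1}$ is a polynomial bounded by $C\kappa2^{-\ell t}$. In coordinates rescaled to the cube, its vector coefficients therefore have norm at most $C\kappa2^{-\ell t}=Ca(2^{-\ell})$.

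Each coefficient defines an affine function of $x$. For the at most $C\log N$ levels with $a(2^{-\ell})>\delta$, record all these functions to accuracy $\delta$ by Lemma \ref{lem:affine}. This costs $CH(\delta)\log^2N$ bits, and it determines $T$ on $I\times\X$ to accuracy $C\delta\log N$. Record also $A(x-y)$ on $\X$ and $g$ on $I$, both to accuracy $\delta$. These cost $C\min(d,\delta^{-2})\log N$ bits and, by the classical entropy bound \cite{kt}, $C\delta^{-k/s}$ bits.

By \eqref{eq:fixed}, the residual $|u-A(x-y)-T(u,x)|$ lies between $\frac12|u-U|$ and $\frac32|u-U|$ for $u\in I$. The decoder minimizes the recorded version of this residual over a fixed $\delta$-net of $I$. The minimizer $\hat U$ satisfies $|\hat U-U|\le C\delta\log N$. Since $g$ is $1$-Lipschitz, the recorded value of $g$ at $\hat U$ is within $C\delta\log N$ of $f(x)$.\hfill$\square$

\section{Details for Theorem \ref{thm:lower}}\label{app:lower}

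Write $x=(u,v)\in\R^k\times\R^{d-k}$, and regard $\R^m$ as a subspace of $\R^{d-k}$. Let $P$ be uniform on $[0,1]^k\times\frac12\ball^m$, and take responses in $\{-1,1\}$. We bound the three terms of \eqref{eq:rate} separately.

\paragraph{Step 0: Assouad's lemma.}
Suppose that the model contains targets $f_\sigma$, $\sigma\in\{-1,1\}^K$, for which $P$ is admissible, with $|f_\sigma|\le1/2$ and
\[
 \norm{f_\sigma-f_{\sigma'}}_{L^2(P)}^2\asymp\gamma\,d_H(\sigma,\sigma'),\qquad n\gamma\le1 .
\]
Here $d_H$ is the Hamming distance. The Kullback--Leibler divergence between neighboring hypotheses is then at most $Cn\gamma\le C$. By \cite[Thm.~2.12]{tsybakov}, every estimator of $\sigma$ has worst-case expected Hamming loss at least $cK$. Rounding $\hat f$ to the nearest $f_\sigma$ gives
\begin{equation}\label{eq:assouad}
 \Risk_n\ge cK\gamma .
\end{equation}

\paragraph{Step 1: the manifolds.}
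Assume $\kappa>0$, since otherwise the third term vanishes. Replacing $r$ by $1/\lceil1/r\rceil$ changes $\Psi(a(r),nr^k)$ by a bounded factor, so let $1/r$ be an integer. Divide $[0,1]^k$ into cubes of side $r$ with centers $u_j$. Fix a smooth $\phi$ supported in $\{|z|\le1/3\}$, with $\phi(z)=z_1$ for $|z|\le1/4$. For $\sigma_j\in\{-1,1\}^m$ put $\omega_j=\sigma_j/\sqrt m$. Let $M_\sigma$ be the graph of
\[
 \psi(u)=\alpha r\sum_j\phi\Bigl(\frac{u-u_j}r\Bigr)\omega_j,\qquad0<\alpha\le c_1a(r),
\]
where $c_1$ is a small constant.

We have $\norm{D^i\psi}\le C\alpha r^{1-i}$ for each fixed $i$. For small $c_1$, this gives $\norm{D^2\psi}\le\kappa$ and hence the reach bound. In the smooth model it gives $\norm{D^i\psi}\le\kappa$ for all $2\le i\le t+1$, and $\psi$ vanishes near $0$. It also gives $|\psi|,\norm{D\psi}\le1/2$. Thus $P$ is supported in $\Omega_{M_\sigma}$. A $1$-separated subset of $M_\sigma\cap B(0,R+1)$ projects to a $\frac12$-separated subset of a ball in $\R^k$, and so has at most $(4R+5)^k\le J$ points.

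\paragraph{Step 2: the projection.}
For $z\in\R^k$ and $|w|\le3$, consider the equation
\[
 \zeta=z+\frac\alpha r\,E,\qquad E=\bigl(w-\alpha r\phi(\zeta)\bigr)\nabla\phi(\zeta).
\]
Since $\alpha/r\le c_1$, the right side is a $\frac12$-contraction in $\zeta$ for small $c_1$. So the equation defines a smooth function $E(z,w)$. Its derivatives of each fixed order are bounded uniformly in $\alpha$ and $r$, by the implicit function theorem. If $|z|\ge1/3$, then $\zeta=z$ and $E=0$. If $|z|<1/3$, then $|\zeta|<1/3$, since otherwise $\zeta=z$.

On the convex set $\{|v|\le3\}$, which contains the tube of radius $2$, define
\begin{equation}\label{eq:U}
 U(x)=u+\alpha\sum_jE\Bigl(\frac{u-u_j}r,\ \ip{\omega_j}v\Bigr).
\end{equation}
At most one summand is nonzero at each point. By construction $U=u+D\psi(U)^\top(v-\psi(U))$. So $x-(U,\psi(U))$ is a normal vector, and its length is less than $10$. By (G3), $\pi(x)=(U,\psi(U))$.

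\paragraph{Step 3: the targets.}
Fix a smooth, compactly supported $\chi$ with $\chi(\xi)=\xi$ on $[-1,2]$. Put $f_\sigma=c_2\chi(U_1)$, where $U_1$ is the first coordinate of $U$ and $c_2$ is a small constant. In the smooth model this is admissible, with $g(u)=c_2\chi(u_1)$.

In the bare model we must bound the ambient norm. Each summand of \eqref{eq:U} depends on $k+1$ orthonormal coordinates. Using $\alpha\le r^s$, we get $\norm{D^i(U-u)}\le Cr^{s-i}$ for $i\le q+1$, with $C$ independent of $d$. The bounds of orders $q$ and $q+1$ show that $D^q(U-u)$ is $(s-q)$-H\"older with constant $C$. The chain rule then gives $\norm{f_\sigma}_{C^s}\le1$ and $|f_\sigma|\le1/2$ for small $c_2$.

On the support of $P$ we have $f_\sigma=c_2U_1$. In cube $j$, \eqref{eq:U} gives
\[
 |f_\sigma-f_{\sigma'}|\le C\alpha\,|\ip{\omega_j-\omega_j'}v| .
\]
Put $z=(u-u_j)/r$. If $|z|\le1/8$, then $|\zeta|\le1/4$, where $\phi$ is linear. Solving the equation there gives
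\[
 U_1=u_{j,1}+\frac{rz_1+\alpha\ip{\omega_j}v}{1+\alpha^2}.
\]
So the reverse inequality holds, with another constant, on a fixed fraction of the cube. The vector $v$ is independent of $u$ and has covariance $I_m/(4(m+2))$. Hence $\E\ip{\omega_j-\omega_j'}v^2=d_H(\sigma_j,\sigma_j')/(m(m+2))$. The distance condition of Step 0 therefore holds with
\[
 K=mr^{-k},\qquad\gamma=\alpha^2r^k/m^2 .
\]

\paragraph{Step 4: choice of parameters.}
Write $a=a(r)$ and $\nu=nr^k$, and take $\alpha=c_1\min(a,m/\sqrt\nu)$. Then $n\gamma\le1$, and \eqref{eq:assouad} gives
\[
 \Risk_n\ge c\min\Bigl(\frac{a^2}m,\ \frac m\nu\Bigr).
\]
Choose $m=\min(d-k,\lceil a\sqrt\nu\rceil)$. If $m=\lceil a\sqrt\nu\rceil$, the minimum is at least $\frac12\min(a^2,a/\sqrt\nu)$. Otherwise $m=d-k<a\sqrt\nu$, and the minimum is $m/\nu\ge d/((k+1)\nu)$. In both cases $\Risk_n\ge c\Psi(a,\nu)$.

\paragraph{Step 5: the two flat terms.}
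Let $\omega=\sigma/\sqrt m$ and $\alpha\le c_1$. Let $M$ be the span of $e_1+\alpha\omega,e_2,\dots,e_k$, and put $f_\sigma=c_2\chi(u_1+\alpha\ip\omega v)$. This pair belongs to both models for every $\kappa$. The distance condition holds with $K=m$ and $\gamma=\alpha^2/m^2$. Step 4 with $a=r=1$ gives $\Risk_n\ge c\Psi(1,n)$.

Finally, let $M=\R^k\times\{0\}$ and $r=1/\lceil n^{1/(2s+k)}\rceil$. Put $f_\sigma=c_2r^s\sum_j\sigma_j\phi((u-u_j)/r)$, with scalar signs $\sigma_j$. Here $K=r^{-k}$ and $\gamma=r^{2s+k}$, so \eqref{eq:assouad} gives $\Risk_n\ge cn^{p-1}$. The largest of the three bounds is at least $c\rho_\kappa$.\hfill$\square$

\end{document}
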